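# Collision-Aware Quantization for Massive Digital Over-the-Air Computation: The Load–Distortion Function and Sphere Packing

Claude

*Autonomous unpublished manuscript*

**Abstract—** In massive digital over-the-air computation (MD-AirComp), devices quantize their updates with a common codebook, and the required number of channel uses is governed by the number of *distinct* codewords they select. The codebook, however, is designed by k-means, which ignores this cost. This paper asks which quantizer has the least distortion for a given expected number of distinct codewords. We derive the many-device limit of this tradeoff. For block dimension $Q\ge3$, and for uniform blocks or Gaussian blocks around a diffuse common component, we solve the problem exactly over an interval of loads. An optimal quantizer there consists of disjoint equal balls, with the space between them quantized almost losslessly. The interval ends precisely when the balls reach the optimal sphere-packing density, so its endpoint is explicit in dimensions 3, 8 and 24. At every load we determine the optimum within a factor $\Gamma(2+2/Q)$. For uniform blocks, we also show that k-means loses an unbounded factor, and that nearest-neighbor encoding is strictly suboptimal on this interval for every choice of codebook.

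## I. Introduction

Federated edge learning requires a base station (BS) to average model updates from many devices over a shared uplink. The MD-AirComp scheme of Qiao, Gao, Mashhadi and Gündüz [1] does this digitally. Every device applies the same vector quantizer to a block of its update and transmits the sequence assigned to the selected codeword. The BS uses sparse recovery to find how many devices selected each codeword. Devices that select the same codeword occupy a single entry of the sparse vector, so collisions reduce the required sequence length.

In [1], these collisions are a by-product of a k-means codebook. We treat them as the design objective. This changes the quantization problem, because a rarely used codeword now costs almost nothing, while a popular one is paid for only once.

### A. Related Work

MD-AirComp+ [2] selects the codebook size by balancing quantization and detection errors. The authors of [3] learn the transmit codebook and the decoder, and [4] studies recovery of the counts as a type-estimation problem. These works do not optimize over all quantizers under a sparsity constraint, and we know of no earlier converse for that problem.

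Classical high-resolution theory constrains the codebook size or the index entropy [5], [6]. Our limit theorem follows the Lagrangian approach of [7]. Source coding for unordered samples is studied in [8] under a rate constraint. In [9], a concave cost on the cell masses is shown to produce a triangular lattice in the plane.

The closest geometric precedents are trimmed k-means [10] and unbalanced quantization [11]. There, mass far from all codewords may be discarded, which leads to ball-shaped cells and to regions without codewords. The option to discard and the number of codewords are inputs to those problems. In ours, every sample is reproduced, and the number of balls, their radius and the threshold $Q\ge3$ all arise from the collision statistics. We use the packing theorems [12]–[14] and the linear programming bound [15] as published.

### B. Contributions

- **Load–distortion function:** We find the limit of the optimal distortion when $K\to\infty$ devices may occupy a fixed multiple of $K$ codewords. It holds for every density with finite second moment, and for a correlated Gaussian model.
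- **Optimality of sphere packings:** For $Q\ge3$, the basic tradeoff curve follows an explicit straight line exactly as long as the required balls can be packed. We bound its departure from the line in every such dimension, with the sharp exponent $(Q+3)/2$ for $Q=8,24$.
- **Limits of conventional designs:** For uniform blocks, lattice quantizers are optimal when $Q=1$ and within $0.8\%$ of optimal when $Q=2$. When $Q\ge3$, both the codebook design and the encoding rule of [1] are suboptimal for this criterion.

*Notation:* $|C|$ is the volume of a set, $B(u,r)$ is a Euclidean ball, and $\omega_Q=|B(0,1)|$. A ball of volume $\mu$ has second moment $b_Q\mu^{1+2/Q}$ about its center, where $b_Q=\frac{Q}{Q+2}\omega_Q^{-2/Q}$. The largest density of a packing of equal balls in $\mathbb R^Q$ is $\Delta_Q$, and $\varphi$ is the standard Gaussian density on $\mathbb R^Q$. Constants in $\lesssim$ and $\gtrsim$ depend only on $Q$.

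## II. System Model

Each of $K$ active devices holds a block $v_k\in\mathbb R^Q$. We consider two models.

**Model A (independent blocks).** The $v_k$ are i.i.d. with a density $f$ of finite second moment. The *uniform source* is the case $f=1_{[0,1]^Q}$.

**Model B (common component).** Here $v_k=m+z_k$, where the $z_k$ are i.i.d. standard Gaussian. The vector $m$ is independent of them and uniform on a cube $T_K$ whose side tends to infinity with $K$. This describes similar updates whose common location is unknown when the codebook is designed.

A quantizer $q$ is a finite Borel partition $C_1,\dots,C_N$ of $\mathbb R^Q$ with codewords $u_1,\dots,u_N$. The size $N$ is unrestricted, and the cells need not be Voronoi cells. Let $x_n$ be the number of blocks in $C_n$. After recovering $\mathbf x=(x_n)$, the BS outputs $K^{-1}\sum_nx_nu_n$.

We call $\|\mathbf x\|_0$ the *load*. Define the distortion and the *saving* by
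$$D(q)=\mathbb E\|v_1-q(v_1)\|^2,\qquad s(q)=1-\frac{\mathbb E\|\mathbf x\|_0}{K}.$$
In Model A, with centroid codewords, the mean squared error of the computed average is $D(q)/K$. Our object of study is
$$D_K(s)=\inf\{D(q):s(q)\ge s\},\qquad 0<s<1. \tag{1}$$

**Remark 1.** The analysis in [1, Assumption 5] requires the sequence length $L$ to exceed $\|\mathbf x\|_0$. On the noiseless channel of [1], with at least $L$ antennas and any $L$ sequences linearly independent, this is exactly the condition for subspace detection [16]. If $\|\mathbf x\|_0<L$, the range of the received matrix almost surely contains the transmitted sequences and no others. Otherwise it is all of $\mathbb C^L$. In Model A the load has variance $O(K)$, so a saving $s$ corresponds to $L=(1-s+o(1))K$. At finite signal-to-noise ratio, detection also has a cost depending on $N$, which (1) does not model.

## III. The Proposed Packing Quantizer

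### A. Collision Gain of a Cell

Let $p_n$ be the probability of $C_n$, conditional on $m$ in Model B. Then
$$Ks(q)=\sum_n\mathbb E\big[Kp_n-1+(1-p_n)^K\big].$$
Define the *gains*
$$g_A(\mu)=\mu-1+e^{-\mu},\qquad g_B(\mu)=\int_{\mathbb R^Q}g_A(\mu\varphi(z))\,dz.$$
Since $0\le e^{-Kp}-(1-p)^K\le Kp^2e^{-Kp}\le p$, both models satisfy
$$Ks(q)\le\sum_n\mathbb E\,g_A(Kp_n)\le Ks(q)+1. \tag{2}$$

The function $g_B$ arises from averaging $g_A$ over $m$. We write $g$ for the gain of the model under consideration. Both gains are convex, increasing and 1-Lipschitz. The ratio $g(\mu)/\mu$ is concave and increases strictly from 0 to 1.

A ball of volume $\mu$ incurs distortion $b_Q\mu^{1+2/Q}$ and earns gain $g(\mu)$. The following lemma identifies the most efficient size.

**Lemma 1.** *Let $Q\ge3$. The ratio $b_Q\mu^{1+2/Q}/g(\mu)$ tends to infinity as $\mu\to0$ and as $\mu\to\infty$. It has a unique minimizer $\mu_*$, at which its second derivative is positive. For $g=g_A$, this minimizer solves*
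$$\frac1{1-e^{-\mu_*}}-\frac1{\mu_*}=\frac Q{Q+2}. \tag{3}$$

*Proof:* See Appendix A. ∎

For $Q\ge3$, set
$$\kappa=\frac{b_Q\mu_*^{1+2/Q}}{g(\mu_*)},\qquad r=\Big(\frac{\mu_*}{\omega_Q}\Big)^{1/Q},\qquad s_*=\Delta_Q\frac{g(\mu_*)}{\mu_*}. \tag{4}$$

### B. Quantizer Design

We describe the design for the uniform source and $s<s_*$.

1. *Shared codewords:* Place $\lceil(sK+1)/g(\mu_*)\rceil$ disjoint balls of radius $rK^{-1/Q}$ in the unit cube. They fit for large $K$ because $s<s_*$. Their centers are the shared codewords.
2. *Private codewords:* Add a cubic grid of $N'$ points, where $N'/K\to\infty$ arbitrarily slowly.
3. *Encoding:* A device inside a ball selects its center, even when a grid point is closer. Every other device selects the nearest grid point.

By (2), the saving is at least $s$. The grid contributes $O((K/N')^{2/Q})$ to $K^{2/Q}D(q)$, so $K^{2/Q}D(q)\to\kappa s$. Each shared codeword serves $\mu_*$ devices on average, which is close to $1+Q/2$ for large $Q$.

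## IV. Load–Distortion Analysis

### A. The Many-Device Limit

A *pattern* is a finite family of disjoint Borel sets $C_i$ of volumes $\mu_i>0$ in a cube of any volume $V$, together with points $u_i$. The sets need not cover the cube. The uncovered part represents the finely quantized region. Put
$$G=\sum_ig(\mu_i),\qquad I_i=\int_{C_i}\|v-u_i\|^2dv,\qquad I=\sum_iI_i,$$
and define the *load–distortion function*
$$\Phi(s)=\inf\{I/V:\ G>sV\},\qquad 0\le s<1.$$

This function is finite and nondecreasing, with $\Phi(0)=0$. It is convex, since two slabs of a large cube can be filled with copies of two given patterns with negligible boundary loss. It is therefore continuous on $[0,1)$, and every pattern satisfies
$$I\ge V\,\Phi(G/V). \tag{5}$$

**Theorem 1.** *Let $Q\ge1$ and $0<s<1$. In Model A, with $g=g_A$,*
$$\lim_{K\to\infty}K^{2/Q}D_K(s)=\Phi_f(s):=\inf\Big\{\int f^{1-2/Q}\,\Phi(\sigma):\ \int f\sigma\ge s\Big\}, \tag{6}$$
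*where $\sigma$ ranges over measurable maps from $\{f>0\}$ to $[0,1)$. For the uniform source, $\Phi_f=\Phi$. In Model B, with $g=g_B$, the limit is $\Phi(s)$.*

*Proof:* See Appendix B. ∎

### B. Optimality of Sphere Packings

**Theorem 2.** *Let $Q\ge3$ and $g\in\{g_A,g_B\}$. Then $\Phi(s)\ge\kappa s$, and*
$$\Phi(s)=\kappa s\quad\Longleftrightarrow\quad s\le s_*=\Delta_Q\,\frac{g(\mu_*)}{\mu_*}. \tag{7}$$
*For all sufficiently small $t>0$,*
$$t^{(Q+5)/2}\lesssim\Phi(s_*+t)-\kappa(s_*+t)\lesssim t^{(Q+3)/2}. \tag{8}$$
*For $Q=8$ and $Q=24$, the lower bound also holds with exponent $(Q+3)/2$.*

*Proof:* See Appendix C. ∎

**Remark 2.** The quantizer of Section III is thus asymptotically optimal among all quantizers, with no assumption on the shapes or sizes of their cells. Conversely, (7) recovers $\Delta_Q$ from $\Phi$. Determining the whole curve in a given dimension would therefore solve the sphere-packing problem in that dimension.

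### C. Bounds at Every Load

Let $\mu(s)$ solve $g(\mu)/\mu=s$, with $\mu(0)=0$. Let $\Phi_\circ$ be the greatest convex minorant of $b_Q\mu(s)^{2/Q}$. For $Q\ge3$, it equals $\kappa s$ on $[0,g(\mu_*)/\mu_*]$.

We use Zador's theorem [5], [6]: the least distortion of an $N$-point quantizer for the uniform source is $(Z_Q+o(1))N^{-2/Q}$, where $b_Q\le Z_Q\le\Gamma(2+2/Q)\,b_Q$.

**Theorem 3.** *For every $Q\ge1$ and either gain,*
$$\Phi_\circ(s)\le\Phi(s)\le\frac{Z_Q}{b_Q}\Phi_\circ(s)\le\Gamma(2+2/Q)\,\Phi_\circ(s). \tag{9}$$
*For $g=g_A$, moreover, $(1-s)^{2/Q}\Phi(s)\to Z_Q$ as $s\to1$.*

*Proof:* See Appendix D. ∎

**Remark 3.** One convex curve therefore contains both the packing constant $\Delta_Q$ and the quantization constant $Z_Q$. For $Q\le2$, the function $\mu(s)^{2/Q}$ is already convex. Hence $\Phi(s)=\mu(s)^2/12$ for $Q=1$, attained by equal intervals. For $Q=2$, equal hexagons are within a factor $5\pi/(9\sqrt3)<1.008$ of optimal.

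**Corollary 1.** *In Model A with $Q\ge3$, the infimum in (6) is attained. There is a threshold $\tau>0$ such that every minimizer satisfies $\sigma=0$ a.e. on $\{0<f<\tau\}$ and $\sigma\ge s_*$ a.e. on $\{f>\tau\}$.*

*Proof:* See Appendix E. ∎

The tails of the source thus receive the finest quantization, whereas fixed-rate design gives them the coarsest. A device in the tail is likely to occupy a codeword alone, so describing it accurately adds almost no load.

### D. Conventional Designs

**Theorem 4.** *Consider the uniform source with $Q\ge3$.*

*(a) If $q$ minimizes the k-means objective for some codebook size $N$, then $K^{2/Q}D(q)\gtrsim s(q)^{2/Q}$.*

*(b) There is $\gamma_Q>0$ such that every sequence of nearest-neighbor quantizers $q_K$ with $s(q_K)\ge s$ satisfies*
$$\liminf_{K\to\infty}K^{2/Q}D(q_K)\ge(1+\gamma_Q)\kappa s.$$

*Proof:* See Appendix F. ∎

By (a), k-means loses a factor of order at least $s^{-(1-2/Q)}$ as $s\to0$, however $N$ is tuned. By (b), no choice of codebook reaches the optimum on $(0,s_*]$ unless the encoding rule also changes.

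## V. Numerical Results

Table I evaluates (3) and (4) for the uniform source. It uses $\Delta_3=\pi/\sqrt{18}$, $\Delta_8=\pi^4/384$ and $\Delta_{24}=\pi^{12}/12!$ from [12]–[14].

The last column is a lower bound on the asymptotic factor lost at $s=0.1$ by any quantizer with cells of equal volume. Such a quantizer has $K^{2/Q}D\ge b_Q\mu(s)^{2/Q}$. We compare this with (7) for $Q=3,8$, and with (9) for $Q=20,24$.

**Table I. Constants of the packing quantizer**

| $Q$ | $\mu_*$ | $\kappa$ | $s_*$ | Loss factor of equal cells |
|---|---|---|---|---|
| 3 | 1.230 | 0.624 | 0.314 | 1.3 |
| 8 | 4.801 | 1.052 | 0.201 | 3.6 |
| 20 | 10.998 | 1.832 | $0.909\,\Delta_{20}$ | 5.8 |
| 24 | 13.000 | 2.085 | 0.00178 | 6.3 |

The exactly solved interval shrinks as $Q$ grows, while (9) tightens. At the block dimension $Q=20$ used in [1], (9) determines the entire curve within $4.7\%$. These values are limits for large $K$ and $N/K$, and do not predict gains at the small codebook sizes simulated in [1].

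## VI. Conclusions

We have characterized high-resolution quantization when the cost is the number of distinct codewords selected by many devices. From dimension three onward, the cheapest way to create collisions is to concentrate them in equal balls and quantize everything else finely. This construction meets the linear lower bound exactly up to the densest packing.

Beyond that point we have a variational formula and close bounds, but no closed form. The exponent in (8) remains undetermined for $Q\notin\{8,24\}$. Accounting for channel noise and a bounded codebook is also left open.

## Appendix

### A. Proof of Lemma 1

Both gains are at most $\min\{\mu,\mu^2/2\}$, and $1<1+2/Q<2$. This gives the two limits. It remains to show that $\ln g(e^t)$ has a negative second derivative.

For $g_A$, the first derivative is $\chi(\mu)=\mu g_A'(\mu)/g_A(\mu)$ at $\mu=e^t$. We have
$$\frac1{\chi(\mu)}=\frac1{1-e^{-\mu}}-\frac1\mu,\qquad \Big(\frac1\chi\Big)'=\frac1{\mu^2}-\frac1{4\sinh^2(\mu/2)}>0.$$
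This proves the claim, and $\chi(\mu_*)=1+2/Q$ gives (3).

For $g_B$, put $h(t)=g_A(\varphi(0)e^t)$ and $a=Q/2-1>0$. In polar coordinates, $g_B(e^t)$ is a constant multiple of
$$H(t)=\int_0^\infty h(t-y)\,y^a\,dy.$$
Integration by parts gives $H'(t)=\int_0^\infty h(t-y)\,ay^{a-1}dy$. Under the probability density proportional to $h(t-y)y^a$, it follows that
$$(\ln H)''(t)=\operatorname{Cov}\Big(\frac{h'}{h}(t-y),\ \frac ay\Big).$$
The first argument increases strictly in $y$ and the second decreases strictly, so the covariance is negative. ∎

### B. Proof of Theorem 1

For $\theta\ge0$, let $\Phi^*(\theta)=\sup_{0\le\sigma<1}\{\theta\sigma-\Phi(\sigma)\}$, which lies in $[0,\theta]$. By (5), every pattern satisfies
$$\theta G-I\le V\Phi^*(\theta). \tag{10}$$
Set $\Psi_\theta(y)=y^{1-2/Q}\Phi^*(\theta y^{2/Q})$ and $\Psi_\theta(0)=0$. This function is continuous, and $0\le\Psi_\theta(y)\le\theta y$.

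The function $\Phi_f$ is convex and nondecreasing. It is finite, as one sees by taking $\sigma$ constant on $\{f\ge\epsilon\}$ and zero elsewhere. Its conjugate at $\theta\ge0$ is $\int\Psi_\theta(f)$. To verify this, maximize pointwise over finite sets of values of $\sigma$ that contain 0 and increase to a dense set, and use monotone convergence. Consequently,
$$\Phi_f(s)=\max_{\theta\ge0}\Big\{\theta s-\int\Psi_\theta(f)\Big\},\qquad 0<s<1. \tag{11}$$

**Converse for Model A.** Fix $\theta\ge0$. For integrable $h\ge0$, let $J_K(h)$ be the supremum, over finite disjoint families of cells and their codewords, of
$$\sum_i\Big[\frac\theta K\,g_A\Big(K\int_{C_i}h\Big)-K^{2/Q}\int_{C_i}\|v-u_i\|^2h(v)\,dv\Big]. \tag{12}$$
By (2), $\theta s(q)-K^{2/Q}D(q)\le J_K(f)$.

Since $g_A$ is 1-Lipschitz, deleting from $C_i$ the points with $K^{2/Q}\|v-u_i\|^2>\theta$ cannot decrease (12). We call this *trimming*. Restricting the supremum to trimmed families gives
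$$|J_K(h)-J_K(\tilde h)|\le2\theta\|h-\tilde h\|_1. \tag{13}$$

Suppose $h$ takes constant values $h_j>0$ on finitely many disjoint cubes $S_j$ and vanishes elsewhere. Trimmed cells have diameter at most $2\sqrt\theta K^{-1/Q}$. Those that straddle a boundary of some $S_j$ therefore contribute at most $o(1)$ in total.

Dilate the cells inside $S_j$ by $(Kh_j)^{1/Q}$. They form a pattern with $V=Kh_j|S_j|$, and by (10) their contribution is
$$K^{-1}\big(\theta G-h_j^{-2/Q}I\big)\le|S_j|\,\Psi_\theta(h_j).$$
Thus $\limsup_KJ_K(h)\le\int\Psi_\theta(h)$.

Now let such step functions converge to $f$ in $L^1$. By (13) and generalized dominated convergence, $\limsup_KJ_K(f)\le\int\Psi_\theta(f)$. Together with (11), this proves the converse.

**Achievability for Model A.** Fix $s'>s$, an allocation $\sigma$ with $\int f\sigma\ge s'$, and a small $\epsilon>0$. Discretizing the values of $f$ and $\sigma$ and using inner regularity, we obtain finitely many disjoint compact sets $A_j$ and constants $h_j>0$, $\sigma_j\ge0$ such that
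$$h_j\le f\le(1+\epsilon)h_j\ \text{ and }\ \sigma_j\le\sigma\ \text{ on }A_j,\qquad\sum_jh_j\sigma_j|A_j|>s.$$

For each $j$, choose a pattern with $G/V>\sigma_j$ and $I/V\le\Phi(\sigma_j)+\epsilon'$. Scale it by $(Kh_j)^{-1/Q}$, repeat it periodically, and intersect its cells with $A_j$. Since $A_j$ is compact, the total volume of the tiles meeting it tends to $|A_j|$. The intersection therefore removes only $o(1)$ volume from these tiles.

As $g_A$ is increasing and 1-Lipschitz, the total gain of the resulting cells is at least $K(\sum_jh_j\sigma_j|A_j|-o(1))$. Quantize the rest of space with finitely many cells and distortion $o(K^{-2/Q})$, which the second-moment assumption permits. These additional cells have nonnegative gain, so (2) gives $s(q)\ge s$ for large $K$. Moreover,
$$\limsup_KK^{2/Q}D(q)\le(1+\epsilon)\sum_jh_j^{1-2/Q}|A_j|\big(\Phi(\sigma_j)+\epsilon'\big).$$

As $\epsilon'\to0$, the right side becomes at most $(1+\epsilon)^2\int f^{1-2/Q}\Phi(\sigma)$. Let $\epsilon\to0$, optimize $\sigma$, and let $s'\downarrow s$. Continuity of $\Phi_f$ proves (6). For the uniform source, Jensen's inequality gives $\Phi_f=\Phi$.

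**Model B.** Write $T=T_K$. The marginal density $\bar f$ of a block satisfies $\bar f\le1/|T|$ and $\|\bar f-1_T/|T|\|_1\to0$.

For the converse, apply (2) and trim the cells as above. Intersecting them with $T$ and replacing $\bar f$ by $1/|T|$ in the distortion term changes the resulting Lagrangian by $o(1)$. For any cell $C$, Jensen's inequality over $v\in C$ gives
$$\mathbb E\,g_A(Kp)\le\frac1{|T|}\int_{\mathbb R^Q}g_A\Big(K\int_C\varphi(v-m)\,dv\Big)dm\le\frac{g_B(K|C|)}{|T|}. \tag{14}$$
After dilation by $K^{1/Q}$, (10) yields $\theta s(q)-K^{2/Q}D(q)\le\Phi^*(\theta)+o(1)$. Optimizing $\theta$ proves the converse.

For achievability, take a pattern with $G/V>s$ and scale it by $K^{-1/Q}$. Fill with its copies a concentric subcube of $T$ whose volume is $(1-o(1))|T|$ and whose distance from $\partial T$ tends to infinity. The cell diameters tend to zero. By $L^1$-continuity of translations of $\varphi$ and its vanishing tails, the two ends of (14) differ by $o(K|C|/|T|)$, uniformly over these cells.

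Quantize the remainder finely. The saving is then at least $G/V-o(1)$, and $K^{2/Q}D(q)\le I/V+o(1)$. ∎

### C. Proof of Theorem 2

Put $p=(Q+3)/2$. For a cell of a pattern, let $B_i=B(u_i,r_i)$ be the ball of volume $\mu_i$. Its *deficit* $\delta_i=I_i-\kappa g(\mu_i)$ is the sum of a shape term and a size term:
$$\alpha_i=I_i-b_Q\mu_i^{1+2/Q}=\int_{C_i\triangle B_i}\big|\|v-u_i\|^2-r_i^2\big|\,dv, \tag{15}$$
$$\beta_i=b_Q\mu_i^{1+2/Q}-\kappa g(\mu_i)\gtrsim g(\mu_i)\min\{1,(r_i-r)^2\}. \tag{16}$$
The identity uses $|C_i|=|B_i|$, and the inequality follows from Lemma 1.

Both terms are nonnegative, so $\Phi(s)\ge\kappa s$. The function $\Phi(s)-\kappa s$ is convex, nonnegative and zero at the origin. Hence it is nondecreasing.

**Step 1: Equality up to $s_*$.** Densest packings of radius-$r$ balls in growing cubes have $I=\kappa G$ and $G/V\to s_*$. By (5) and continuity, $\Phi(s_*)=\kappa s_*$. Equality follows on $[0,s_*]$.

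**Step 2: The upper bound in (8).** For small $\epsilon>0$, pack a large cube with balls of radius $(1-\epsilon)r$ at density $\Delta_Q-o(1)$, keeping the centers at distance at least $r$ from the boundary. Let $C_i$ be the intersection of $B(u_i,r)$ with the Voronoi cell of $u_i$.

Each ball loses $O(1)$ caps of height at most $\epsilon r$. The lost volume is therefore $\ell_i\lesssim\epsilon^{(Q+1)/2}$, and every lost point has $\|v-u_i\|^2\ge(1-2\epsilon)r^2$.

Stationarity at $\mu_*$ gives $\kappa g'(\mu_*)=r^2$. By convexity, $\kappa g(\mu_*-\ell_i)\ge\kappa g(\mu_*)-r^2\ell_i$. It follows that
$$\delta_i\le2\epsilon r^2\ell_i\lesssim\epsilon^p.$$
For small $\epsilon$ and a sufficiently large cube,
$$G/V\ge s_*(1-\epsilon)^{-Q}\big(1-O(\epsilon^{(Q+1)/2})\big)-o(1)>s_*(1+\epsilon).$$
There are $O(V)$ cells. Take $\epsilon=t/s_*$, and apply (5) and the monotonicity of $\Phi(s)-\kappa s$.

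**Step 3: The cost of overlap.** Call a cell *regular* if $|r_i-r|\le r/2$. We claim that any two disjoint regular cells satisfy
$$\delta_i+\delta_j\gtrsim w_{ij}^p,\qquad w_{ij}=\big(2r-\|u_i-u_j\|\big)_+. \tag{17}$$

Assume $w=w_{ij}>0$ and put $\varrho=\min\{r_i,r_j\}$. If $\varrho\le r-w/4$, then (16) gives $\beta_i+\beta_j\gtrsim w^2\gtrsim w^p$.

Otherwise, $d=\varrho-\|u_i-u_j\|/2$ lies in $[w/4,\varrho]$. The balls of radius $\varrho-d/2$ about $u_i$ and $u_j$ have an intersection containing a cone of height $d/2$ and base radius $\sqrt{\varrho d}/2$. The volume of this intersection is thus $\gtrsim d^{(Q+1)/2}$. Each of its points belongs to $B_i\cap B_j$ and is missing from at least one of $C_i,C_j$. The corresponding integrand in (15) is at least $\varrho d/2$. Hence $\alpha_i+\alpha_j\gtrsim d^p$, proving (17).

**Step 4: The lower bound in (8).** Take any pattern with $G>(s_*+t)V$ and extend it periodically. Let $\eta=V^{-1}\sum_i\delta_i$, summed over one period. Since $I/V\ge\kappa(s_*+t)+\eta$, it suffices to bound $\eta$ from below. We may assume $\eta\le1$.

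Let $\nu$ be the number of regular cells per unit volume, so that $\nu\lesssim1$. By (16), the other cells contribute $O(\eta)$ to $G/V$. For regular cells, $|g(\mu_i)-g(\mu_*)|\lesssim\sqrt{\delta_i}$. The Cauchy–Schwarz inequality gives
$$s_*+t\le\nu g(\mu_*)+O(\sqrt\eta). \tag{18}$$

Fix $0<\epsilon\le r$. Delete the regular cells whose deficit exceeds a sufficiently small constant times $\epsilon^p$. This removes $O(\eta\epsilon^{-p})$ cells per unit volume. By (17), the remaining regular centers are at least $2r-\epsilon$ apart. They are therefore centers of a sphere packing, and
$$\nu\le\Delta_Q/\mu_*+O(\epsilon)+O(\eta\epsilon^{-p}).$$

Substitution into (18) gives $t\lesssim\sqrt\eta+\epsilon+\eta\epsilon^{-p}$. Taking $\epsilon$ to be a small constant times $t$ yields $\eta\gtrsim t^{p+1}$. This proves (8). Monotonicity of $\Phi(s)-\kappa s$ then completes (7).

**Step 5: Dimensions 8 and 24.** After rescaling, the results of [13], [14] provide a real radial Schwartz function $F$ with
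$$F(v)\le0\ \text{ for }\|v\|\ge2r,\qquad\widehat F\ge0,\qquad\widehat F(0)>0,\qquad\frac{F(0)}{\widehat F(0)}=\frac{\Delta_Q}{\mu_*}.$$
Since $F$ is Lipschitz, $F(v)\lesssim(2r-\|v\|)_+$.

Perform the deletion of Step 4 with $\epsilon=r$. The remaining centers have density $\nu'\ge\nu-O(\eta)$, and each has $O(1)$ neighbors within distance $2r$. By (17) and Hölder's inequality, the sum of their overlaps $w_{ij}$ per unit volume is $O(\eta^{1/p})$.

Let $\Lambda$ be the period lattice, and let $i,j$ range over the remaining centers of one period. As in [15], Poisson summation gives
$$\sum_{i,j}\sum_{\lambda\in\Lambda}F(u_i-u_j+\lambda)=\frac1V\sum_{\xi\in\Lambda^*}\widehat F(\xi)\Big|\sum_je^{2\pi\mathrm i\langle\xi,u_j\rangle}\Big|^2\ge V\nu'^2\widehat F(0).$$
The left side is at most $V\big(\nu'F(0)+O(\eta^{1/p})\big)$. Hence $\nu'\le\Delta_Q/\mu_*+O(\eta^{1/p})$. Since $p\ge2$, (18) now gives $t\lesssim\eta^{1/p}$. ∎

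### D. Proof of Theorem 3

Every cell satisfies $I_i\ge\mu_i\Phi_\circ(g(\mu_i)/\mu_i)$. Apply Jensen's inequality with weights $\mu_i/V$, assigning the uncovered volume to the argument 0. This gives $I/V\ge\Phi_\circ(G/V)$, and hence the lower bound.

Next, take an optimal $N$-point quantizer on a cube of volume $N\mu$. Convexity of $g$ gives $G\ge Ng(\mu)$, while $I/V\to Z_Q\mu^{2/Q}$ as $N\to\infty$. By (5), $\Phi(s)\le Z_Q\mu(s)^{2/Q}$. Since $\Phi$ is convex, (9) follows.

Now let $g=g_A$ and $\rho=1-s$. Then $\mu(s)\le1/\rho$, so $\rho^{2/Q}\Phi(s)\le Z_Q$.

For the reverse inequality, take a pattern with $G>sV$. Its uncovered volume plus $\sum_i(1-e^{-\mu_i})$ is less than $\rho V$. Fix $a>0$ and put $c=(1-e^{-a})^{-1}$. At most $c\rho V$ cells have volume at least $a$, and the complement of their union has volume at most $ac\rho V$.

Replicate the pattern so that $V\to\infty$. Keep these large cells, and quantize their complement with a cubic grid of at most $\epsilon\rho V$ points, whose squared error is at most $Q(\epsilon\rho)^{-2/Q}$. Zador's theorem gives
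$$Z_Q\big((c+\epsilon)\rho\big)^{-2/Q}\le I/V+ac\rho\,Q(\epsilon\rho)^{-2/Q}.$$
Take the infimum over patterns and multiply by $\rho^{2/Q}$. Let $\rho\to0$, and then let $a\to\infty$ and $\epsilon\to0$. ∎

### E. Proof of Corollary 1

Let $\theta$ attain the maximum in (11). By Theorem 3, $\Phi(\sigma)\to\infty$ as $\sigma\to1$. The maximizers of $\theta f(v)^{2/Q}\sigma-\Phi(\sigma)$ therefore form a compact interval $[\sigma_-(v),\sigma_+(v)]$, whose endpoints are monotone functions of $f(v)$.

By dominated convergence, the one-sided derivatives of $\int\Psi_\theta(f)$ in $\theta$ are $\int f\sigma_\pm$. At $\theta=0$ the right derivative is zero, so the maximizing $\theta$ is positive and $\int f\sigma_-\le s\le\int f\sigma_+$. A convex combination of $\sigma_-$ and $\sigma_+$ thus attains (6).

By (11), every minimizer must be a pointwise maximizer almost everywhere. Theorem 2 shows that such a maximizer is 0 when $\theta f^{2/Q}<\kappa$, and at least $s_*$ when $\theta f^{2/Q}>\kappa$. Take $\tau=(\kappa/\theta)^{Q/2}$. ∎

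### F. Proof of Theorem 4

**Part (a).** We first recall why the cells of an optimal $N$-point quantizer have volume $O(1/N)$; see also [17]. We may assume $N$ is large. Comparison with a grid gives $D\lesssim N^{-2/Q}$.

At least $N/2$ cells have both volume at most $4/N$ and second moment at most $4D/N$. Two of their codewords lie within $O(N^{-1/Q})$ of each other. Merging these two cells costs $O(N^{-1-2/Q})$.

If some point of the cube is at distance $R$ from the codebook, placing the freed codeword there reduces the distortion by $\gtrsim R^{Q+2}$. Optimality forces $R\lesssim N^{-1/Q}$, which proves the volume bound.

The quantity $K-\|\mathbf x\|_0$ is at most the number of colliding pairs. Hence $Ks(q)\le\binom K2\sum_np_n^2\lesssim K^2/N$. Combining this with $D(q)\ge b_QN^{-2/Q}$ proves (a).

**Part (b).** Dilate the cube to volume $K$. The quantizer becomes a pattern that covers the cube, with $G\ge sK$ and $I=K^{1+2/Q}D(q_K)$. Its error $e(v)$ is the distance to the codebook, and is therefore 1-Lipschitz.

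Fix a small $\epsilon>0$ depending only on $Q$. Call a cell *good* if $\delta_i\le\zeta I_i$. Such a cell satisfies
$$b_Q\mu_i^{1+2/Q}\le I_i\le\frac{\kappa g(\mu_i)}{1-\zeta}.$$
By Lemma 1 and (15), we can choose $\zeta>0$ so that every good cell has $I_i\lesssim1$ and $|C_i\triangle B(u_i,r)|\le\epsilon$. For small $\epsilon$, disjointness of the cells then forces good centers to be at least $1.95r$ apart.

We next find a gap beside each good cell. Let $S$ be the sphere of radius $1.1r$ about its center $u_i$. The open balls of radius $1.1r$ about the other good centers cut pairwise disjoint open sets from $S$. Indeed, three points within $1.1r$ of a common point have some pairwise distance at most $1.1\sqrt3\,r<1.95r$. None of these open sets is all of $S$, and $S$ is connected. Hence some $y_i\in S$ is at distance at least $1.1r$ from every good center.

Consider the point at distance $0.9r$ from $u_i$ toward $y_i$. For small $\epsilon$, the cell $C_i$ contains a point within $0.1r$ of it, and there $e\ge0.8r$. The Lipschitz property gives $e\ge0.4r$ throughout $H_i=B(y_i,0.1r)$.

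Let $n$ be the number of good cells. The balls $H_i$ have bounded overlap, and all but $O(K^{1-1/Q})$ of them lie inside the cube. Up to null sets, they avoid every ball $B(u_j,r)$ with a good center. Good cells therefore cover at most $\epsilon n$ of their union.

Let $I_{\rm bad}$ be the total second moment of the cells that are not good. For small $\epsilon$, we obtain $n\lesssim I_{\rm bad}+o(K)$. Since each good cell has $I_i\lesssim1$, also $I\lesssim I_{\rm bad}+o(K)$. Consequently,
$$I-\kappa G=\sum_i\delta_i\ge\zeta I_{\rm bad}\ge\zeta'I-o(K)$$
for some $\zeta'\in(0,1)$ depending only on $Q$. This proves (b) with $1+\gamma_Q=(1-\zeta')^{-1}$. ∎
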